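# When is nearest neighbor-based space partitioning lossless?

Claude

*Autonomous unpublished manuscript*

## Abstract

The drift detector NN-DVI of Liu, Lu, Liu and Zhang maps each sample set to a multiset of instance particles by a nearest neighbor-based partitioning schema (NNPS), and then compares the multisets. This paper asks when that map is injective on all $2^n$ subsets of $n$ instances, or equivalently, when the NNPS distance is a metric. For uniform data on a $d$-dimensional flat torus and $3\le k=o(n)$, the probability of injectivity tends to one if $k^{d-1}/n\to\infty$, and to zero if $k^{d-1}/n\to0$. For $d\ge3$ we also identify every collision, down to neighborhood sizes well below this threshold: two sample sets have the same multiset only if they differ by exchanges of instances with identical neighborhoods. The proof has three components. A geometric argument excludes other sparse differences. An arithmetic argument, based on the degree weights of NNPS, confines dense differences almost entirely to instances of nearly minimal degree. A multiscale counting argument excludes what remains.

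Keywords: concept drift, nearest neighbor graph, space partitioning, twin vertices, distinct subset sums

## 1. Introduction

A distribution-based drift detector builds a model of each data window and then measures the discrepancy between the models. A difference erased in the first step cannot be recovered by any distance or significance test.

NNPS was introduced in [1] to retain more detail than a histogram. It spreads every instance evenly over its neighborhood in the symmetrized $k$-nearest neighbor graph, and represents a sample set by the accumulated mass. Its authors observe that two instances with the same neighborhood become indistinguishable, and they choose $k$ to limit such grouping. We call such instances *twins*. Two questions remain.

1) Are twins the only source of loss? Large sample sets could accumulate the same mass although no two neighborhoods agree.

2) How large must $k$ be for nothing to be lost? There are $3^n$ possible differences between sample sets, while the graph depends on only $dn$ random coordinates. Moving one instance also changes the radii and weights of many others.

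This paper answers these questions for uniform data in fixed dimension, with the following results.

— The threshold for losslessness is $k\asymp n^{1/(d-1)}$. In dimensions one and two, no $k$ with $3\le k=o(n)$ suffices (Theorem 2).

— For $d\ge3$, twins are the only source of loss once $k$ exceeds $n^{1/(2d-3)}$ by a polylogarithmic factor (Theorem 1).

— In that range, NNPS loses $O(n/k^{d-1})$ of the $n$ bits that specify a sample set (Corollary 1).

Section 2 reviews related work, and Section 3 gives the definitions. Section 4 classifies the collisions. Section 5 derives the threshold for $k$, and Section 6 concludes.

## 2. Literature Review

### 2.1. Twins in Geometric Graphs

For single instances, the collisions of NNPS are described in [1, Theorem 1]. The closest probabilistic results concern graphs in which all vertices have the same connection radius. Müller and Sereni [2] determined when a random disk graph is twin-free. Dettmann and Knight [3] estimated the probability that the closest pair are twins in dimensions one to three. Haber, Mirabi and Shelah [4] studied twins on the torus at a fixed radius.

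The closest-pair calculation in [3] already suggests the exponent $1/(d-1)$ for twins. However, the absence of twins separates only single vertices. We know of no earlier result that separates all subsets in a nearest neighbor graph.

### 2.2. Linear Dependencies in Random Matrices

Recovering a set from subset sums is the coin-weighing problem of Erdős and Rényi [5]. Costello and Vu [6] showed that local obstructions determine the rank of a random graph in a range of densities. Theorem 1 is a statement of the same kind for null vectors with entries in $\{0,\pm1\}$, in a model without independent edges.

Several of our tools are borrowed. Treating sparse and dense vectors separately is standard in random matrix theory [7]. Property (R3) below comes from sample compression [8], and Lemma 2 is Maurey's empirical method [9]. Isolating a prime power in a sum of unit fractions goes back to the classical proofs that harmonic sums are not integers. Accumulating a gain over many scales is familiar from entropy arguments in fractal geometry [10].

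## 3. Preliminary

Let $X_1,\dots,X_n$ be the instances. We identify an instance with its index.

**Definition 1.** [1] (*Neighborhood*) Let $r(x)$ be the distance from $x$ to its $k$th nearest instance, and let $r_j=r(X_j)$. Put
$$\lambda_j(y)=|y-X_j|-\max\{r_j,r(y)\},\qquad N_j=\{i:\lambda_j(X_i)\le0\},\qquad D_j=|N_j|.$$

Thus two instances are neighbors if either is among the $k$ nearest to the other. An instance counts as its own first neighbor, so our $k$ is one more than that of [1]. The function $r$ is 1-Lipschitz, and $\lambda_j$ is 2-Lipschitz.

**Definition 2.** [1] (*Particle Multiset and NNPS Distance*) Let $Q=\operatorname{lcm}(D_1,\dots,D_n)$. A sample set $A\subseteq\{1,\dots,n\}$ has the multiplicity vector
$$M_A=\sum_{j\in A}\frac{Q}{D_j}\mathbf 1_{N_j}.\tag{1}$$
For nonempty $A,B$, let $U$ be the support of $M_A+M_B$. Then
$$d^{nnps}(A,B)=\frac1{|U|}\sum_{i\in U}\frac{|M_A(i)-M_B(i)|}{M_A(i)+M_B(i)}.\tag{2}$$

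**Definition 3.** (*Relation*) A relation is a vector $f\in\{0,\pm1\}^n$ with
$$\sum_j\frac{f_j}{D_j}\mathbf 1_{N_j}=0.\tag{3}$$
NNPS is *lossless* if zero is the only relation, that is, if $A\mapsto M_A$ is injective. Instances $i\ne j$ are *twins* if $N_i=N_j$.

**Example 1.** Place six instances near the vertices of a regular hexagon and take $k=3$. Then $N_j=\{j-1,j,j+1\}$ modulo 6. There are no twins, but $M_{\{1,4\}}=M_{\{2,5\}}$.

**Lemma 1.** *$d^{nnps}$ is a metric on the nonempty sample sets if and only if NNPS is lossless.*

**Proof.** Only the triangle inequality needs an argument, and we use min-wise sampling [11]. Order the particles at random. Map $A$ to $(i,M_A(i))$, where $i$ is the first particle in the support of $M_A$. Let the distance between $(i,a)$ and $(i',b)$ be 1 if $i\ne i'$, and $|a-b|/(a+b)=\tanh(\frac12|\log a-\log b|)$ otherwise. This is a metric, and its expectation is (2). ∎

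**Lemma 2.** [9] *Let $\mathcal V$ be a finite subset of a Euclidean space, and let $u,t$ be positive integers. There is a net of at most $\binom{|\mathcal V|+t}{t}\le(|\mathcal V|+1)^t$ points such that every sum $\sum v_i$ of at most $u$ members of $\mathcal V$ is within squared distance $(u/t)\sum\|v_i\|^2$ of the net.*

**Proof.** Pad the sum to $u$ terms with zeros. Draw $t$ terms independently and uniformly, and multiply their sum by $u/t$. This estimate is unbiased, and its variance is at most the stated bound. Its possible values form the net. ∎

From now on $d$ is fixed, $3\le k=o(n)$, and the instances are independent and uniform on a flat cubical $d$-dimensional torus. We scale the torus so that a unit ball contains $k$ instances on average, and normalize volume so that this ball has volume one. The number $\nu(E)$ of instances in a set $E$ then has mean $k\operatorname{vol}E$.

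Write $\ell=\log n$. Positive constants $c,C$ depend only on $d$ and may change from line to line. All estimates are for large $n$, and "with high probability" means with probability $1-o(1)$.

## 4. Relations among Instance Particles

Throughout this section, assume that
$$d\ge3,\qquad k^{2d-3}\ge n\ell^{10d+1}.\tag{4}$$
Section 4.1 collects properties of a typical sample. Section 4.2 treats sparse relations. Section 4.3 restricts the degrees that can occur in a relation, and Section 4.4 uses this restriction to exclude dense relations.

### 4.1. Regular Samples

Two annuli of width at most $w$, with radii in $[1/2,2]$ and centers at distance $\delta$, intersect in volume at most
$$Cw^2/\delta.\tag{5}$$
Indeed, on each sphere of the first annulus, the second confines the cosine of the polar angle to an interval of length $Cw/\delta$. For $d\ge3$, this cosine has a bounded density.

Tile the torus by congruent cubes, called *cells*, of diameter between $1/20$ and $1/10$. Two instances form a *close pair* if their distance is at most $\ell^5/k$. For a prime power $q$, let $H_q$ be the additive group of rationals whose reduced denominator is not divisible by $q$. Put $H_1=\{0\}$. Below, $q$ is always 1 or a prime power at most $n$.

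**Definition 4.** (*Regular Sample*) The sample is regular if the following properties hold.

(R1) Every set $E$ formed from at most four balls of radius at most 10 by unions, intersections and differences satisfies
$$|\nu(E)-k\operatorname{vol}E|\le C\big(\sqrt{k\ell\operatorname{vol}E}+\ell\big).$$
If also $\operatorname{vol}E\le k^{-9/8}$, then $\nu(E)\le C$.

(R2) For every point $x$ and every $w\in[\ell/k,1]$, at most $Ckw$ instances satisfy $\big||X_i-x|-r_i\big|\le w$.

(R3) For every cell $K$, every $q$, every nonempty set $S$ of instances and all signs $f_j$, the set
$$\Big\{y\in K:\sum_{j\in S}\frac{f_j}{D_j}\mathbf 1[\lambda_j(y)\le0]\notin H_q\Big\}$$
contains an instance or has volume at most $C|S|\ell/k$.

(R4) All interpoint distances are different, and distinct close pairs are more than 10 apart.

**Lemma 3.** *The sample is regular with high probability. Property (R1) implies, for all $x,y,j$,*
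$$|\nu(B(x,t))-k|\le u\le k/4\ \Longrightarrow\ |r(x)-t|\le C(u+\ell)/k,\tag{6}$$
$$|r(x)-1|\le C\sqrt{\ell/k},\qquad k\le D_j\le k+C\sqrt{k\ell},\tag{7}$$
$$|r(x)-r(y)|\le C\big(\sqrt{|x-y|\ell/k}+\ell/k\big)\le\tfrac12|x-y|+C\ell/k.\tag{8}$$

**Proof.** Round centers and radii to a grid of mesh $n^{-2}$. Each set in (R1) then lies between two members of a fixed family of $n^C$ sets, whose volumes differ by $O(n^{-2})$. Bernstein's inequality and a union bound give the first assertion of (R1). The second follows from $\mathbb P(\nu(E)\ge t)\le(k\operatorname{vol}E)^t$, because $k\ge n^{1/(2d)}$.

An annulus of radius comparable to one and width $w$ contains at least $ckw-C\ell$ instances. This gives (6), and then (7). For (8), compare $B(x,r(x))$ with $B(y,r(x))$. Their two set differences have equal volumes $O(|x-y|)$, so (R1) and (6) apply.

For (R2) and (R3), fix a cell $K$. Condition on which instances lie in $K$ and on the positions of all others. The instances in $K$ are then independent and uniform. Under (R1), we have $\nu(K)\asymp k$, and $r(y)$ for $y\in K$ equals the distance to the $(k-\nu(K))$th nearest instance outside $K$. Thus *the function $r$ on $K$ is fixed by the conditioning*.

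By (8), the set $\{y:||y-x|-r(y)|\le w\}$ meets each ray from $x$ in length $O(w)$. It therefore has volume $O(w)$, and it meets $O(1)$ cells. The conditional Chernoff bound, over a grid of $x$ and dyadic $w$, proves (R2).

In (R3), each $r_j$ is a distance between two instances, and $D_j\le n$. For $|S|=t$, the set is therefore one of $n^{Ct}$ candidates, each fixed once at most $2t$ further instances are revealed. The assertion is trivial unless $2t\le\nu(K)/2$. In that case, the unrevealed instances miss a candidate of volume $v$ with probability at most $e^{-ckv}$. A union bound proves (R3).

Finally, the expected number of distinct close pairs within distance 10 of each other is $O(nk^{3-2d}\ell^{10d})=o(1)$. ∎

### 4.2. Sparse Relations

For a relation $f$, put $S_q=\{j:f_j\ne0,\ q\mid D_j\}$. In particular, $S_1$ is the support of $f$.

**Lemma 4.** *Let the sample be regular. If $S_q$ has at most $k/\ell^7$ members in every cell, then every member of $S_q$ belongs to a close pair.*

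**Proof.** By (3), the function
$$g(y)=\sum_{j\in S_q}\frac{f_j}{D_j}\mathbf 1[\lambda_j(y)\le0]$$
lies in $H_q$ at every instance. We will find a set on which $g\notin H_q$ that is too large for (R3).

Choose a cell $K$ with the largest number $s$ of members of $S_q$ that belong to no close pair, and suppose $s\ge1$. By (R4), at most $Cs$ members of $S_q$ lie within distance 4 of $K$. Fix one of the $s$ instances, say $j$, and put $w=\ell^2/k$.

For a unit vector $\omega$, let $y_\omega=X_j+t\omega$ be the first zero of $\lambda_j$ on the ray in direction $\omega$. Say that $i\in S_q\setminus\{j\}$ *blocks* $\omega$ if $|\lambda_i(y_\omega)|\le5w$. Let $\pi_i$ be the fraction of directions blocked by $i$. We claim that $\sum_i\pi_i=o(1)$.

Put $\delta=|X_i-X_j|>\ell^5/k$ and $t'=\max\{r_i,r(y_\omega)\}$. Let $\theta$ be the angle between $\omega$ and $X_i-X_j$. Blocking requires $\delta\le2+C\sqrt{\ell/k}$ and, by the cosine rule,
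$$\delta\cos\theta=\beta(\omega)+O(w),\qquad \beta(\omega)=\frac{\delta^2+t^2-t'^2}{2t}.$$
Since $|t-t'|\le|r_i-r_j|$, estimates (7) and (8) give
$$\cos\theta=\delta/2+O\big(\sqrt{\ell/(k\delta)}\big).\tag{9}$$
Hence $\pi_i\le C\ell^{-2}$, and the $C\ell$ instances nearest to $X_j$ contribute $o(1)$.

For the others we need a finer bound. By (8), $|y_\omega-y_{\omega'}|\le C(|\omega-\omega'|+\ell/k)$. Moreover, $\beta$ is a $C$-Lipschitz function of $r(y_\omega)$. Suppose that two directions blocked by $i$ lie on one meridian about the axis $X_i-X_j$, and that their cosines differ by $a$. Then
$$\delta a\le C\big(\sqrt{|\omega-\omega'|\ell/k}+w\big).\tag{10}$$
The cosine of a uniform direction is independent of its meridian and has a bounded density. A bound on $a$ therefore bounds $\pi_i$, up to a constant.

If $\delta\ge2-\ell/\sqrt k$, use $|\omega-\omega'|\le C\sqrt a$ in (10) to obtain $\pi_i\le Cw^{2/3}$. There are $O(\ell\sqrt k)$ such instances, and they contribute $o(1)$.

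Otherwise (9) gives $\sin\theta\ge c\sqrt{2-\delta}$. Hence $|\omega-\omega'|\le Ca/\sqrt{2-\delta}$, and (10) gives
$$\pi_i\le Cw\big(\delta^{-2}+(2-\delta)^{-1/2}\big).$$
By (R1), the $h$th smallest $\delta$ is at least $c(h/k)^{1/d}$ for $h\ge C\ell$. In the present case, the $h$th smallest $2-\delta$ is at least $ch/k$. Summing over at most $Cs$ instances gives
$$Cw\big(k^{2/d}s^{1-2/d}+\sqrt{ks}\big)\le C\ell^2(s/k)^{1/3}=o(1).$$
This proves the claim.

Take an unblocked direction and the segment $y_\omega+u\omega$, $|u|\le w$. On it, $|\lambda_j|\le2w$, whereas $|\lambda_i|>3w$ for all other $i\in S_q$. Segments belonging to different $j$ are therefore disjoint. By (8), $\lambda_j$ has the sign of $u$ when $w/2\le|u|\le w$. So $g$ is constant on each of these two end portions, and the two values differ by $\pm1/D_j\notin H_q$. On at least one portion, $g\notin H_q$.

Integrating over $\omega$ and summing over $j$, we find that $g\notin H_q$ on a set of volume at least $csw$ within distance 2 of $K$. Property (R3) bounds this volume by $Cs\ell/k$, a contradiction. ∎

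### 4.3. Degrees and Their Lowest Common Multiple

To apply Lemma 4 with $q>1$, we show that degrees well above the minimum $k$ rarely fall in a prescribed thin set.

**Lemma 5.** *Let $W$ be an integer with $\ell^{22}\le W\le k$, and let $1/W\le\rho\le1$. Let $\mathcal D\subset\mathbb Z$ be a deterministic set containing at most $\rho W$ of any $W$ consecutive integers. Outside an event of probability $n^{-2}$, a regular sample has in every cell at most $\ell^4\sqrt\rho\,k$ instances with*
$$D_j\in\mathcal D,\qquad D_j\ge k+W^2.\tag{11}$$

**Proof.** Put $h=\lceil\ell\rceil$, $\delta=\sqrt\rho$ and $u=\ell/\sqrt k$. Condition on $h$ instances, say $X_1,\dots,X_h$, that lie in one cell and are pairwise at least $\delta$ apart. For $a\le h$, let
$$\Theta_a=\{x:||x-X_a|-1|\le u\}.$$
We may restrict attention to the event that $|r_a-1|<u$ for all $a$.

Call an instance *free for $a$* if it lies in $\Theta_a\setminus B(X_a,r_a)$ and the radial segment of $\Theta_a$ through it misses every other $\Theta_b$. Condition on which instances are free for each $a$, on their directions from $X_a$, and on all other instances. Changing the distance of a free instance from $X_a$ within $(r_a,1+u]$ alters neither $r_1,\dots,r_h$ nor the conditioned data. These distances are therefore independent, with densities proportional to $t^{d-1}$.

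Suppose some regular sample $X^0$ is compatible with the conditioning, and let $r^0$ be its radius function. Let $Z_a$ count the instances $x$ that are free for $a$ and satisfy $|x-X_a|\le r^0(x)$. The $Z_a$ are independent. Each is a sum of independent Bernoulli variables, whose means are at most $1/2$ by (7).

Every compatible regular sample satisfies
$$|D_a-k-Z_a|\le C\ell^3/\delta.\tag{12}$$
To see this, note that $D_a-k$ counts the instances $x\in\Theta_a$ with $r_a<|x-X_a|\le r(x)$. By (5) and (R1), at most $Ch\ell^2/\delta$ of them are not free. Now fix any point $x\in\Theta_a$. An instance that enters or leaves $B(x,r^0(x))$ lay, in $X^0$, in some $\Theta_b$ and within $2u$ of the boundary of that ball. Since $|x-X_b|\ge1/2$, there are at most $Ch\ell^2$ such instances. Thus $|r(x)-r^0(x)|\le C\ell^3/k$ by (6). By (R2), replacing $r$ with $r^0$ changes the count by at most $C\ell^3$. This proves (12).

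Consequently, (11) requires that $Z_a\ge W^2/2$ and that $Z_a$ lie in one of $C\ell^3/\delta$ translates of $\mathcal D$. If $\mathbb EZ_a\le W^2/4$, the first condition has probability at most $e^{-cW^2}\le\rho$. Otherwise $\operatorname{Var}Z_a\ge W^2/8$. As a sum of independent Bernoulli variables, $Z_a$ then has a unimodal law with atoms at most $C/W$. Summing over blocks of $W$ integers gives probability at most $C\rho$ for each translate.

Hence the probability that the sample is regular and all $h$ instances satisfy (11) is at most $(C\ell^3\delta)^h$. On the regular event, the expected number of such ordered, $\delta$-separated $h$-tuples in a cell is at most $(Ck\ell^3\delta)^h$.

A ball of radius $\delta$ contains at most $C(k\delta+\ell)$ instances. If a cell has $T>\ell^4\delta k$ instances satisfying (11), it therefore contains at least $(T/2)^h$ such tuples. Markov's inequality bounds the probability by $(C/\ell)^h\le n^{-3}$, and there are at most $n$ cells. ∎

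**Definition 5.** (*Tame Instance*) An instance is tame if $D_j\le k+k^{1/200}$, and *wild* otherwise.

**Lemma 6.** *Let $\varepsilon=10^{-6}$. With high probability, the support of every relation has at most $k^{1-\varepsilon}$ wild instances in each cell.*

**Proof.** Put $W_0=\lceil\ell^{22}\rceil$ and $P=\operatorname{lcm}(k,k+1,\dots,k+W_0^2)$. A prime power $q\nmid P$ has no multiple in this range, so $q>W_0$. Apply Lemma 5 with $\mathcal D=q\mathbb Z$, $W=W_0$ and $\rho=1/W_0$, simultaneously for all such $q\le n$. Each $S_q$ then satisfies the hypothesis of Lemma 4. It follows that $D_j$ divides $P$ for every support instance outside the close pairs.

Now put $W=\lfloor k^{1/400}\rfloor$, and let $\mathcal D$ consist of the divisors of $P$ that are at least $k$. The integer $P$ has at most $\ell^{46}$ prime factors. A member of $\mathcal D$ either has a prime factor above $W^{1/4}$, or has a divisor in $[W^{1/4},W^{1/2}]$, found by multiplying its prime factors one at a time. So any $W$ consecutive integers contain at most
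$$2\ell^{46}W^{3/4}+2W\sum_{b\mid P,\ b\ge W^{1/4}}\frac1b$$
members of $\mathcal D$. By Rankin's trick, the last sum is at most
$$W^{-1/400}\prod_{p\mid P}(1-p^{-0.99})^{-1}\le W^{-1/400}\exp(C\ell^{0.46}).$$
Since $\log W\asymp\ell$, Lemma 5 applies with $\rho=W^{-1/500}$. Each cell therefore has at most $\ell^4W^{-1/1000}k+2\le k^{1-\varepsilon}$ wild support instances. ∎

### 4.4. Dense Relations

The neighborhood of a tame instance is a ball together with a few extra members. This lets us follow its contribution to (3) as it moves.

**Lemma 7.** *With high probability, the support of every relation has at most $k/\ell^7$ instances in each cell.*

**Proof.** Suppose that the sample is regular, satisfies Lemma 6, and has a relation $f$ violating the assertion. Let $K$ be a cell with the largest number $s>k/\ell^7$ of support instances. Let $I$ be the set of instances within distance 4 of $K$. It has at most $Ck$ members, of which at most $Cs$ lie in the support.

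*Step 1: reduction to a count of binary digits.* Choose *levels* $\tau_1<\dots<\tau_T$, each a negative power of two times the side of $K$, with
$$k^{1/40}\le k\tau_i\le k^{1/20},\qquad \tau_{i+1}\ge\ell^2\tau_i,\qquad T\ge c\ell/\log\ell.$$
Let $p>0$ be a small constant, to be fixed in Step 5. The constants $c,C$ do not depend on $p$.

A ball of radius $k^{-2/5}$ contains $O(1)$ instances. So $K$ contains at least $cs$ tame support instances that are pairwise $k^{-2/5}$-separated. Retain each with probability $p$. By (R2) and the Chernoff bound, some outcome $J$ has size $m\ge cps$ and satisfies
$$\#\{j\in J:||X_i-X_j|-r_j|\le2\tau\}\le Cpk\tau\tag{13}$$
for every instance $i$ and every level $\tau$.

Let $Y$ be the set of instances outside $J$ within distance 2 of $K$, and put $v_j=(k/D_j)\mathbf 1_{N_j\cap Y}$. Then
$$\sum_{j\in I}f_jv_j=0.\tag{14}$$

Condition on which instances lie in $K$ and on the positions of the others. This fixes $I$. For given $s$, there are at most $\exp(Cs\log\ell)$ choices for $f|_I$, for $J$, and for the set of at most $Ck^{1-\varepsilon}$ wild support instances in $I$. Fix one choice. Call a sample *bad* if it is regular, has this wild set, has $J$ separated, and satisfies (13) and (14). It suffices to show that the sample is bad with probability at most $e^{-mT/4}$. Indeed, $mT/(s\log\ell)\to\infty$, so we may then sum over all choices, all $s$ and all cells.

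Write the first coordinate of each $X_j$, $j\in J$, in binary relative to $K$. Condition on everything except the $mT$ digits with place values $\tau_1,\dots,\tau_T$. These are independent fair bits. We prove the following claim.

*Fix a level $\tau$ and all digits at coarser levels. Among the remaining bad samples, the vector $z\in\{0,1\}^J$ of digits at level $\tau$ takes at most $e^{0.4m}$ values.*

Applying the claim from the coarsest level to the finest bounds the probability by $(e^{0.4}/2)^{mT}\le e^{-mT/4}$, as required.

Put $L=k\tau$. The samples in the claim differ only in the instances of $J$. Each of these moves by at most $2\tau$ and has at most $2^T\le n$ possible positions. We divide the samples into few classes, within each of which $z$ is nearly constant.

*Step 2: the radii.* Fix a reference bad sample. Relative to it, the count in a ball of radius at most 2 changes by $\sum_{j\in J}\xi_j$, where $\xi_j\in\{0,\pm1\}$. By (R1), at most $CL$ terms are nonzero. For a given sample, only $n^C$ vectors $\xi$ occur as the ball varies, since balls have bounded VC dimension.

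Subsample $J$ at rate $\ell^{-2}$. Hoeffding's inequality gives a set $J'$ of size at most $2m/\ell^2$ such that, for every ball,
$$\Big|\sum_{j\in J}\xi_j-\ell^2\sum_{j\in J'}\xi_j\Big|\le\ell^3\sqrt L.$$
Classify samples by $J'$ and the positions of its members. This gives $e^{o(m)}$ classes. By (6), the radius functions within a class differ everywhere by at most $\Delta/k$, where $\Delta=C\ell^3\sqrt L$. Work within one class, and mark a fixed member of it by the superscript 0.

*Step 3: the neighborhoods and weights.* For a support instance $j\in I\setminus J$, write $v_j-v_j^0=v_j'+v_j''$, where
$$v_j'=\frac k{D_j}\big(\mathbf 1_{N_j\cap Y}-\mathbf 1_{N_j^0\cap Y}\big),\qquad v_j''=\Big(\frac k{D_j}-\frac k{D_j^0}\Big)\mathbf 1_{N_j^0\cap Y}.$$
By (7), $\|v_j''\|^2\le C\ell$. A nonzero entry $v_j'(i)$ requires $|\lambda_j^0(X_i)|\le\Delta/k$. By (R1) and (R2), this holds for at most $C\Delta$ values of either index when the other is fixed. In particular, the sum of $f_jv_j'$ over wild $j$ has squared norm at most $Ck^{1-\varepsilon}\Delta^2=o(mL)$.

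For $x\in K$, let $b(x)$ be the indicator vector of the members of $Y$ in $B(x,r(x))$. As in Lemma 3, the function $b$ is the same for all our samples. For $j\in J$, tameness gives $\|v_j-b(X_j)\|^2\le2k^{1/200}$.

Consider the following terms, for support instances $j\in I$:

— $f_j(v_j-v_j^0)$, for tame $j\notin J$;

— $f_jv_j''$, for wild $j$;

— $f_j(v_j-b(X_j))$, for $j\in J$.

There are at most $Cm/p$ terms, each of squared norm at most $C\Delta$. A term with wild $j$ is determined by $j$ and $D_j$. A term with tame $j$ is determined by $j$, $D_j$, the position $X_j$, the number of members of $Y$ within distance $r_j$, and at most $k^{1/200}$ further neighbors. So all terms belong to one family of size $\exp(Ck^{1/200}\ell)$.

Apply Lemma 2 with $t=\lceil mk^{-1/100}\rceil$. The net has $e^{o(m)}$ points, and the squared error is $O(p^{-2}mk^{1/100}\Delta)$. This is $o(mL)$, because $\sqrt L\ge k^{1/80}$.

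*Step 4: the finer digits.* Let $x_{j,e}$ be $X_j^0$ with its digit at level $\tau$ set to $e$. Then $|X_j-x_{j,z_j}|\le2\tau/\ell^2$, so
$$\|b(X_j)-b(x_{j,z_j})\|^2\le CL/\ell^2.$$
There are at most $n^2$ such vectors. Apply Lemma 2 to their sum with signs $f_j$, taking $t=\lceil m\ell^{-3/2}\rceil$. Again the net has $e^{o(m)}$ points and the squared error is $o(mL)$.

Refine the classes by the two net points, and put $a_j=f_j(b(x_{j,1})-b(x_{j,0}))$. Subtracting (14) for two samples in one class gives
$$\Big\|\sum_{j\in J}(z_j-z_j')a_j\Big\|^2=o(mL).\tag{15}$$

*Step 5: recovering the digits.* Two balls with radii close to one and centers $\tau$ apart have a symmetric difference of volume at least $c\tau$. Hence $\|a_j\|^2\ge cL$.

The support of $a_j$ lies in the annulus $||y-X_j^0|-r_j^0|\le2\tau$, which contains at most $CL$ instances. By (5) and separation, two of these annuli intersect in volume at most $C\tau^2k^{2/5}\le Ck^{-3/2}$. They therefore share $O(1)$ instances.

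Let $G$ be the Gram matrix of the $a_j$ with its diagonal set to zero. Its entries are $O(1)$. By (13), its absolute row sums are at most $CpL^2$. Its Frobenius norm thus satisfies $\|G\|_F^2\le CpmL^2$.

Apply Lemma 2 to the columns of $G$, with $u=m$ and $t=\lceil m/100\rceil$. This splits each class into at most $e^{0.06m}$ parts, within which $\|G(z-z')\|\le20\|G\|_F$. Expanding (15) now gives
$$cL\|z-z'\|^2\le o(mL)+\sqrt m\,\|G(z-z')\|\le\big(o(1)+C\sqrt p\big)mL.$$
For small enough $p$, the vectors $z,z'$ differ in at most $m/10$ places. A Hamming ball of that radius has at most $e^{0.33m}$ members. The total number of values of $z$ is at most $e^{(0.39+o(1))m}$, which proves the claim. ∎

**Theorem 1.** *Assume (4). With high probability, all twin pairs are close pairs and are pairwise disjoint, and the following holds for all sample sets $A,B$ simultaneously: $M_A=M_B$ if and only if $B$ is obtained from $A$ by exchanging twins.*

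**Proof.** By Lemma 7 and Lemma 4 with $q=1$, every relation is supported on close pairs. By (R4) and (7), different close pairs have disjoint neighborhoods. So (3) splits into the equations
$$\frac{f_i}{D_i}\mathbf 1_{N_i}+\frac{f_j}{D_j}\mathbf 1_{N_j}=0,$$
one for each close pair. Either $f_i=f_j=0$, or $i,j$ are twins and $f_i=-f_j$. Conversely, every twin pair gives a relation, and hence is one of these close pairs. ∎

## 5. Selecting a Lossless Neighborhood Size

It remains to decide when twins exist. Proximity alone is not enough, because a third instance may rank two arbitrarily close instances $k$th and $(k+1)$th.

**Lemma 8.** *Assume (4). The expected number of close twin pairs, counted on the regular event, is at most $Cn/k^{d-1}$.*

**Proof.** Fix $X_1,X_2$ at distance $\delta\le\ell^5/k$. Let $U$ be the ball of radius $1/20$ centered at distance one from $X_1$, in the direction opposite to $X_2$. Put $B=B(X_1,r_1)$. Condition on the instances outside $U$, on the instance on $\partial B$, and on which of the others lie in $U\cap B$ and in $U\setminus B$. These others are independent and uniform in their respective parts.

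If the conditioning is compatible with a regular sample, each part contains at least $ck$ of them. Moreover, $r$ on $U$ is fixed and equals $1+o(1)$. The 2-Lipschitz function $\lambda_1$ passes from below $-\delta/2$ to above zero inside $U$ on a positive fraction of the rays from $X_1$. So
$$E=\{y\in U:-\delta/2<\lambda_1(y)\le0\}$$
has volume at least $c\delta$, and contains no instance with probability at most $e^{-ck\delta}$.

On $U$ we have $|y-X_2|\ge|y-X_1|+\delta/2$. If $r_1\ge r_2$, an instance in $E$ therefore belongs to $N_1\setminus N_2$. The case $r_2\ge r_1$ is symmetric. The required expectation is at most
$$Cnk\int_0^\infty e^{-ck\delta}\delta^{d-1}\,d\delta\le Cn/k^{d-1}.\qquad ∎$$

**Lemma 9.** *Let $d\ge1$ and $3\le k=o(n)$. If $k^{d-1}/n\to0$, then twins exist with high probability.*

**Proof.** Choose $\delta$ with $k\delta\to0$ and $nk\delta^d\to\infty$. Let $p_n$ be the probability that 1 and 2 are twins, given $|X_1-X_2|\le\delta$. We first show that $p_n\ge c$.

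Delete $X_2$. The remaining instances are independent and uniform. Each ranks them all by distance, itself first. Call $i$ *one-sided* if the instance $j$ that it ranks $k$th does not rank $i$ among its first $k-1$.

Given $X_i$ and this $X_j$, at distance $R$, the rank of $i$ from $j$ is two plus two independent binomial counts. They come from the parts of $B(X_j,R)$ inside and outside $B(X_i,R)$. With probability at least $1/2$ we have $kR^d=k+O(\sqrt k)$. The rank then has mean $k+O(\sqrt k)$ and variance of order $k$. It is at most $k-1$ with probability bounded away from zero. For large $k$ this follows from the Berry–Esseen theorem, and for bounded $k$ it suffices that both counts vanish.

Thus an instance is one-sided with probability at most $1-c$. By exchangeability, this probability equals the expected number of one-sided instances that rank $X_1$ in position $k$. With probability at least $c$, there is none.

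Except with probability $O(k\delta)$, moving $X_1$ to $X_2$ changes neither its set of first $k-1$ instances nor, for any $i$, whether its rank from $i$ is below, equal to or above $k$. Indeed, a change requires some $|X_i-X_1|$ to fall within $2\delta$ of a $(k-1)$th or $k$th neighbor distance from one of these two instances, computed without the other. Such distances have bounded $(d-1)$th moments, so the probability is $O(k\delta/n)$ for each $i$. We may likewise assume that no third instance is within $2\delta$ of $X_1$.

On these events, restore $X_2$. Instances 1 and 2 have the same $k$ nearest instances. Any instance that has just one of them among its own $k$ nearest had ranked $X_1$ in position $k$. It is not one-sided, so it already belongs to both neighborhoods. Hence $p_n\ge c$.

Finally, choose $R_n\to\infty$ with $kR_n^d=o(n)$. With high probability, every ball of radius $R_n/10$ inside $B(X_1,R_n)$ contains more than $k$ instances. The instances in $B(X_1,R_n)$ then determine whether 1 and 2 are twins. The samples in two disjoint balls of radius $R_n$ are within $o(1)$ in total variation of independent Poisson samples. Therefore two disjoint pairs, each conditioned to have distance at most $\delta$, are both twin pairs with probability $p_n^2+o(1)$.

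The number of twin pairs at distance at most $\delta$ has mean $\mu\asymp nk\delta^d\to\infty$. Overlapping pairs contribute $O(\mu+\mu^2/n)$ to its second moment. Its variance is thus $o(\mu^2)$, and Chebyshev's inequality completes the proof. ∎

**Theorem 2.** *Let $d\ge1$ be fixed and $3\le k=o(n)$. Then*
$$\mathbb P(d^{nnps}\text{ is a metric})=\mathbb P(\text{NNPS is lossless})\longrightarrow\begin{cases}1,&k^{d-1}/n\to\infty,\\[2pt]0,&k^{d-1}/n\to0.\end{cases}$$

**Proof.** The equality is Lemma 1. In the first case, $k=o(n)$ forces $d\ge3$, and (4) holds. By Theorem 1 and Lemma 8, there is no nonzero relation with high probability. The second case is Lemma 9. ∎

**Corollary 1.** *Under (4), the number of bits lost by NNPS satisfies*
$$n-\log_2\big|\{M_A:A\subseteq\{1,\dots,n\}\}\big|=O_{\mathbb P}(n/k^{d-1}).$$

**Proof.** By Theorem 1, a sample with $t$ twin pairs has, with high probability, exactly $2^{n-2t}3^t$ different multisets. Apply Lemma 8. ∎

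## 6. Conclusions and Further Work

For uniform data on a torus, NNPS becomes lossless at $k\asymp n^{1/(d-1)}$. In dimension three, this is $k\asymp\sqrt n$. Throughout the range (4), the grouping of instances noticed in [1] accounts for every collision, including collisions between sets chosen after the data are seen.

The results are asymptotic, and the constants are too large to prescribe $k$ for practical window sizes. They concern exact equality of multisets and do not bound the power of the drift test. Further work includes non-uniform densities, lower bounds on the smallest nonzero value of $d^{nnps}$, and the classification of collisions below the range (4).
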